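# Truncated Sequential Subspace Optimization: Strong Convergence for Hilbert Data Spaces and in Banach Spaces with Property (Γ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential subspace optimization computes Bregman projections onto the solution set of a consistent linear equation $Ax=y$ between Banach spaces $X$ and $Y$. Schöpfer, Schuster and Louis proved strong convergence for nested search spaces. For the truncated spaces spanned by the last $N$ Landweber directions they obtained weak convergence, under a hypothesis that excludes $L_s[0,1]$, $s\ne2$. We prove that the truncated method converges strongly for every $N$ if $X$ is smooth and uniformly convex and either $Y$ is a Hilbert space or $X$ has property (Γ) of Ganichev and Kalton. The second case covers $X=L_s$, $1<s<\infty$, with arbitrary $Y$. We need no weak continuity of the duality mapping, no bound on the step sizes and no additional search direction. For Hilbert $Y$, restarts of arbitrary length are admissible as well. If both spaces are Hilbert spaces and a source condition holds, the worst-case error after $n$ steps has the exact order $(n\min\{n,N\})^{-1/2}$. Two examples show that strong convergence can fail if one arbitrary direction is admitted, or if restarts of growing length are used with $Y=c_0$.

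**Key words.** sequential subspace optimization, truncated search spaces, Bregman projection, duality mapping, strong convergence.

**AMS classification.** 46B20, 65J20, 65K10.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Banach spaces and let $y\in\mathcal R(A)$. We want to compute the Bregman projection $x^\dagger$ of a point $x_0$ onto the solution set of
$$Ax=y .$$
For $x_0=0$ this is the minimum-norm solution. Building on NARKISS, ZIBULEVSKY [9], SCHÖPFER, SCHUSTER, LOUIS [11] introduced an iteration for this task. Each step minimizes over a finite-dimensional search space $U_n^*\subset\mathcal R(A^*)$ that contains the Landweber direction $A^*J_r(Ax_n-y)$.

Their main result [11, Proposition 4.1] gives strong convergence if $X$ is smooth with $q$-smooth dual and $U_{n-1}^*\subset U_n^*$. The dimension of $U_n^*$ then grows in every step. Their computations therefore use the truncated spaces
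$$U_n^*=\operatorname{span}\{A^*J_r(Ax_k-y):\ \max\{0,n-N+1\}\le k\le n\}. \tag{1.1}$$
For these, [11, Proposition 4.2] gives only weak convergence, and only if the duality mapping of $X$ is sequentially weak-to-weak continuous. That hypothesis fails in $L_s[0,1]$ for $s\neq2$.

Later work has changed the method or added hypotheses. SCHÖPFER, SCHUSTER [10] obtain strong convergence by including further directions such as $J_p(x_n)-J_p(x_0)$; see the summary in [5, Section 3.1]. HEBER, SCHÖPFER, SCHUSTER [5] orthogonalize the directions and prove weak convergence, again assuming weak continuity. WALD [12, Theorem 4.5] proves strong convergence with truncated spaces, even for nonlinear equations, provided that the step sizes produced by the method stay bounded. This proviso can fail already for diagonal operators (remark 3.4).

The aim of this article is to prove strong convergence for the unmodified spaces (1.1). Our main result, theorem 3.1, does so for every $N$ and smooth, uniformly convex $X$ in two situations:

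- $Y$ is a Hilbert space. Here the theorem also covers restarts of arbitrary length and the case in which no direction is ever deleted.
- $X$ has property (Γ) and $Y$ is arbitrary. This includes Lebesgue, Sobolev and Schatten spaces $X$ with exponent in $(1,\infty)$.

The case $N=1$ has close relatives. For $y=0$ and $Y=\ell_\infty$ it contains the dual greedy algorithm in $X^*$, whose convergence under (Γ) is due to GANICHEV, KALTON [3, 4]. For Hilbert $Y$ it is steepest descent for a convex functional that need not have a minimizer, where Fejér-type arguments are customary; see KIWIEL, MURTY [6]. For $N\ge2$ the new difficulty is that the coefficients of the older directions have no prescribed sign or size. For Hilbert $Y$ we follow each direction over its whole lifetime and show that its accumulated coefficient has the right sign. Under (Γ) we bound all coefficients through a triangular system.

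Section 2 collects the geometric tools, and section 3 contains the method and the main theorem. Section 4 treats convergence rates. Section 5 shows that two natural extensions of the main theorem are false. The data are exact and all subproblems are solved exactly throughout.

## 2. Duality Mappings and Bregman Distances

Throughout, $X$ is smooth and uniformly convex, and $p,q\in(1,\infty)$ are conjugate. Put $f(x)=\frac1p\|x\|^p$ on $X$ and $f^*(\xi)=\frac1q\|\xi\|^q$ on $X^*$. The duality mapping $J=J_p=f'$ is bijective. Its inverse $J^*=(f^*)'$ is uniformly continuous on bounded sets, see CIORANESCU [1]. We order the arguments of the Bregman distance as in [11]:
$$\Delta(a,b)=f(b)-f(a)-\langle Ja,b-a\rangle=f^*(Ja)-\langle Ja,b\rangle+f(b).$$
Expanding the definition gives the three-point identity
$$\Delta(a,c)=\Delta(a,b)+\Delta(b,c)+\langle Jb-Ja,\,c-b\rangle. \tag{2.1}$$
The following fact is well known.

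**Lemma 2.1.** *For $B,\varepsilon>0$ there is $\delta>0$ such that $\|a\|,\|b\|\le B$ and $\Delta(a,b)\le\delta$ imply $\|a-b\|\le\varepsilon$.*

*Proof.* Take a unit functional $\eta$ with $\langle\eta,a-b\rangle=\|a-b\|$. For $t>0$, Young's inequality and the convexity of $f^*$ give
$$\Delta(a,b)\ge f^*(Ja)-f^*(Ja-t\eta)-t\langle\eta,b\rangle\ge t\big(\|a-b\|-\|J^*(Ja-t\eta)-a\|\big).$$
By uniform continuity we can fix $t=t(B,\varepsilon)$ so that the last norm is at most $\varepsilon/2$. Take $\delta=t\varepsilon/2$. ∎

For $x\neq0$ let $F_x=Jx/\|Jx\|$ be the norming functional of $x$, and put $F_0=0$.

**Definition 2.2** ([3, 4]). $X$ has *property* (Γ) if there is $\gamma\in(0,1]$ such that, for all $x\neq0$ and $h$ with $F_x(h)=0$,
$$\|x+h\|\ge\|x\|+\gamma F_{x+h}(h).$$

By [3], subspaces of quotients of $L_s$, $1<s<\infty$, have (Γ). This includes $\ell_s$ and the Sobolev spaces $W^{m,s}$ with norm $(\sum_{|\alpha|\le m}\|D^\alpha x\|_s^s)^{1/s}$. By [4], the Schatten ideals $S_s$, $1<s<\infty$, have (Γ) too.

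The connection between (Γ) and approximate symmetry of Bregman distances goes back to [4]. We prove the form that we need.

**Proposition 2.3.** *If $X$ has (Γ), there are constants $\kappa,K\ge1$, depending only on $\gamma$ and $p$, such that for all $a,b,c\in X$*

(a) $\Delta(b,a)\le\kappa\,\Delta(a,b)$,

(b) $\Delta(a,c)\le K\big(\Delta(a,b)+\Delta(b,c)\big)$,

(c) $|\langle Ja-Jb,c-b\rangle|\le K\big(\Delta(a,b)+\Delta(b,c)\big)$.

*Proof.* (a) For unit vectors $u,v$ put $\omega(u,v)=1-F_u(v)\in[0,2]$. We first show
$$\omega(v,u)\le\tfrac2\gamma\,\omega(u,v). \tag{2.2}$$
This is clear if $\alpha:=F_u(v)\le0$. If $\alpha>0$, apply (Γ) to $x=\alpha u$ and $h=v-\alpha u$. This gives
$$1-\alpha\ge\gamma\big(1-\alpha F_v(u)\big)\ge\tfrac\gamma2\big(1-F_v(u)\big),$$
where the last step follows by distinguishing the sign of $F_v(u)$.

Now write $a=su$ and $b=tv$ with $s,t\ge0$. Then
$$\Delta(a,b)=d(s,t)+s^{p-1}t\,\omega(u,v),\qquad d(s,t)=\tfrac1qs^p-s^{p-1}t+\tfrac1pt^p .$$
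The function $d$ is homogeneous of degree $p$ and positive for $s\neq t$, and $d(1,t)/d(t,1)\to1$ as $t\to1$. By compactness there is $c_p$ with $d(t,s)\le c_pd(s,t)$ for all $s,t$, and with $\max\{s,t\}^p\le c_pd(s,t)$ unless $s/2\le t\le2s$.

It remains to bound $t^{p-1}s\,\omega(v,u)$. If $s/2\le t\le 2s$, it is at most $2^{|p-2|}\frac2\gamma s^{p-1}t\,\omega(u,v)$ by (2.2). Otherwise it is at most $2c_pd(s,t)$. This proves (a).

(b) Put $c_t=c+t(b-c)$ and $g(t)=\Delta(c,c_t)$. By (a),
$$tg'(t)=\Delta(c,c_t)+\Delta(c_t,c)\le(1+\kappa)g(t),$$
so $g(2)\le2^{1+\kappa}g(1)$. Let $b'=c_2=2b-c$. By (2.1) and the monotonicity of $J$,
$$\Delta(b,b')\le\Delta(c,b')\le2^{1+\kappa}\Delta(c,b)\le\kappa2^{1+\kappa}\Delta(b,c).$$
Adding (2.1) for the triples $(a,b,c)$ and $(a,b,b')$ gives
$$\Delta(a,c)+\Delta(a,b')=2\Delta(a,b)+\Delta(b,c)+\Delta(b,b').$$
Hence (b) holds with $K=1+\kappa2^{1+\kappa}$.

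(c) This follows from (2.1), (b) and $\Delta\ge0$. ∎

## 3. Truncated Sequential Subspace Optimization Methods

Fix $y\in\mathcal R(A)$ and $x_0\in X$, and let $x^\dagger$ minimize $\Delta(x_0,\cdot)$ over $\{x:Ax=y\}$. By [11, Proposition 3.7], $x^\dagger$ is the only solution of $Ax=y$ with
$$Jx_0-Jx^\dagger\in\mathcal N(A)^\perp=\overline{\mathcal R(A^*)}. \tag{3.1}$$
We consider the method of [11] with search spaces spanned by stored Landweber directions. Normalizing these directions does not change their span.

**Method 1.**

(S0) Put $n=0$ and $I_{-1}=\emptyset$.

(S1) Put $r_n=Ax_n-y$ and $R_n=\|r_n\|$. If $R_n=0$, stop. Otherwise choose $u_n\in Y^*$ with $\|u_n\|=1$ and $\langle u_n,r_n\rangle=R_n$.

(S2) Choose an index set with $n\in I_n\subset I_{n-1}\cup\{n\}$, and put $W_n=\operatorname{span}\{u_k:k\in I_n\}$.

(S3) Let $w_n$ minimize $h_n(w)=f^*(Jx_n-A^*w)+\langle w,y\rangle$ over $W_n$, and put
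$$x_{n+1}=J^*(Jx_n-A^*w_n).$$

(S4) Increase $n$ by one and return to (S1).

The minimizer in (S3) exists by [11, Proposition 3.12], and its optimality condition reads
$$\langle u_k,r_{n+1}\rangle=0\qquad(k\in I_n). \tag{3.2}$$
A deleted index never returns. Hence there is $m_k\in\mathbb N\cup\{\infty\}$ such that $k\in I_j$ exactly for $k\le j<m_k$. We call $j\geq1$ a *deletion step* if $I_{j-1}\not\subset I_j$, and we consider two conditions on the memory.

**(W)** There is $N$ such that $I_n\subset\{n-N+1,\dots,n\}$ for all $n$.

**(D)** There is $L$ such that, for every $k$, at most $L$ deletion steps $j$ satisfy $k<j<m_k$.

The spaces (1.1) satisfy (W), and (W) implies (D) with $L=N-1$. Condition (D) also allows unbounded dimensions. It holds with $L=0$ if nothing is ever deleted, or if all deletions are restarts $I_j=\{j\}$, made at arbitrary times.

We put $D_n=\Delta(x_n,x^\dagger)$ and $\lambda_n=w_0+\dots+w_{n-1}$, so that $Jx_n=Jx_0-A^*\lambda_n$. For $\lambda\in Y^*$ we define
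$$\Phi(\lambda)=\Delta\big(J^*(Jx_0-A^*\lambda),x^\dagger\big)=f^*(Jx_0-A^*\lambda)-\langle Jx_0-A^*\lambda,x^\dagger\rangle+f(x^\dagger).$$
Then $\Phi(\lambda_n)=D_n$. By (3.1) and continuity, $\inf\Phi=0$, but the infimum need not be attained.

**Theorem 3.1.** *Let $X$ be smooth and uniformly convex, and assume one of the following.*

(a) *$Y$ is a Hilbert space and* (D) *holds.*

(b) *$X$ has (Γ), $Y$ is an arbitrary Banach space and* (W) *holds.*

*Then method 1 either stops at $x^\dagger$ or produces a sequence that converges strongly to $x^\dagger$. In case* (b), *with $\beta=N2^{N+1}\kappa K^N$, we have moreover*
$$D_n\le\Phi(\lambda)+\big(D_0^{\,\beta}\,\|\lambda\|\,R_n\big)^{1/(1+\beta)}\qquad\text{for all } n \text{ and all }\lambda\in Y^*. \tag{3.3}$$

The proof uses two lemmas, neither of which needs (W) or (D).

**Lemma 3.2.**

(a) *If $i<k$ both belong to $I_n$, then $\langle u_i,r_k\rangle=0$.*

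(b) *If $s<t$ and no deletion step lies strictly between $s$ and $t$, in particular if $t=s+1$, then $\Delta(x_s,x_t)=D_s-D_t$ and*
$$\langle\lambda_t-\lambda_s,r_k\rangle=\langle Jx_s-Jx_t,\,x_k-x_t\rangle\qquad\text{for every }k. \tag{3.4}$$

(c) *The iterates are bounded and $R_n\le\|A\|\,\|x_n-x_{n+1}\|$. If the method does not stop, then $R_n\to0$.*

(d) *For all $\lambda\in Y^*$ we have $\langle\lambda-\lambda_n,r_n\rangle\ge D_n-\Phi(\lambda)$.*

*Proof.* (a) Since $i\le k-1<n<m_i$, we have $i\in I_{k-1}$. Apply (3.2).

(b) Here $I_s\subset\dots\subset I_{t-1}$, so $\lambda_t-\lambda_s\in W_{t-1}$. By (3.2),
$$\langle Jx_s-Jx_t,x_t-x^\dagger\rangle=\langle\lambda_t-\lambda_s,r_t\rangle=0 .$$
The first claim follows from (2.1). For (3.4), replace $r_k$ by $r_k-r_t=A(x_k-x_t)$.

(c) By (b), $D_n$ is nonincreasing. Since $D_n\ge\frac1q\|x_n\|^p-\|x_n\|^{p-1}\|x^\dagger\|$, the iterates are bounded. By (3.2), $R_n=\langle u_n,r_n-r_{n+1}\rangle$, which gives the stated bound. Finally $\Delta(x_n,x_{n+1})=D_n-D_{n+1}\to0$, so $\|x_n-x_{n+1}\|\to0$ by lemma 2.1.

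(d) The function $\Phi$ is convex and its derivative at $\lambda_n$ is $-r_n$. ∎

If $Y$ is a Hilbert space, we identify $Y^*$ with $Y$, so that $u_k=r_k/R_k$. By lemma 3.2 (a), $(u_k)_{k\in I_n}$ is then an orthonormal basis of $W_n$.

**Lemma 3.3.** *Let $Y$ be a Hilbert space and $\lambda\in Y$, and put $a_k(m)=\langle u_k,\lambda-\lambda_m\rangle$. Then*
$$\|\lambda-\lambda_n\|^2=\|\lambda\|^2-\sum_{k<n}\Big(a_k(k)^2-a_k(\min\{m_k,n\})^2\Big). \tag{3.5}$$

*Proof.* Step $j$ changes $\lambda-\lambda_j$ only within $W_j$. Hence
$$\|\lambda-\lambda_{j+1}\|^2-\|\lambda-\lambda_j\|^2=\sum_{k\in I_j}\big(a_k(j+1)^2-a_k(j)^2\big).$$
Sum over $j<n$ and interchange the sums. For fixed $k$, the sum over $k\le j<\min\{m_k,n\}$ telescopes. ∎

*Proof of theorem 3.1.* If $R_n=0$, then $x_n$ is a solution with $Jx_0-Jx_n\in\mathcal R(A^*)$, so $x_n=x^\dagger$ by (3.1). If the method does not stop, it suffices by lemma 2.1 to show that $D_\infty:=\lim D_n$ is zero.

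(a) Let $B$ bound the iterates and put
$$\varepsilon_k=\sup\{\|a-b\|:\ \|a\|,\|b\|\le B,\ \Delta(a,b)\le D_k-D_\infty\}.$$
By lemma 2.1, $\varepsilon_k\to0$. We claim that for all integers $m$ with $k<m\le m_k$,
$$0\le\langle\lambda_m-\lambda_k,r_k\rangle\le2B^{p-1}(L+1)^2\varepsilon_k. \tag{3.6}$$
The lower bound is lemma 3.2 (d) with $\lambda=\lambda_m$, since $D_k\ge D_m$.

For the upper bound, cut $[k,m]$ at the deletion steps in its interior. This gives $k=s_0<\dots<s_l=m$ with $l\le L+1$. By lemma 3.2 (b),
$$\Delta(x_{s_i},x_{s_{i+1}})=D_{s_i}-D_{s_{i+1}}\le D_k-D_\infty .$$
Hence $\|x_{s_i}-x_{s_{i+1}}\|\le\varepsilon_k$, and $\|x_k-x_{s_{i+1}}\|\le(L+1)\varepsilon_k$. By (3.4),
$$\langle\lambda_m-\lambda_k,r_k\rangle=\sum_{i<l}\langle Jx_{s_i}-Jx_{s_{i+1}},\,x_k-x_{s_{i+1}}\rangle .$$
Each summand is at most $2B^{p-1}(L+1)\varepsilon_k$, which proves (3.6).

Suppose that $D_\infty>0$, and choose $\lambda$ with $\Phi(\lambda)\le D_\infty/2$. In the notation of lemma 3.3, lemma 3.2 (d) gives
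$$R_k\,a_k(k)\ge D_\infty/2\qquad\text{for all }k. \tag{3.7}$$
Also $R_k\big(a_k(k)-a_k(m)\big)=\langle\lambda_m-\lambda_k,r_k\rangle$. By (3.6) and (3.7) there is $k_0$ such that
$$0\le a_k(m)\le a_k(k)\qquad\text{for }k\ge k_0,\ k<m\le m_k .$$
Thus all summands in (3.5) with $k\ge k_0$ are nonnegative. By (3.6), each of the finitely many other summands is bounded independently of $n$. Therefore $\sup_n\|\lambda-\lambda_n\|<\infty$. But then $R_na_n(n)\le R_n\|\lambda-\lambda_n\|\to0$, which contradicts (3.7).

(b) We first bound the size of one step. Let $k\in I_j$, so that $j+1-k\le N$. By proposition 2.3 (a), at most $N-1$ applications of proposition 2.3 (b), and lemma 3.2 (b),
$$\Delta(x_{j+1},x_k)\le\kappa K^{N-1}\sum_{i=k}^j\Delta(x_i,x_{i+1})=\kappa K^{N-1}(D_k-D_{j+1}).$$
Together with (3.4) and proposition 2.3 (c), this gives
$$|\langle w_j,r_k\rangle|=|\langle Jx_j-Jx_{j+1},x_k-x_{j+1}\rangle|\le2\kappa K^N(D_k-D_{j+1}).$$

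Write $w_j=\sum_{i\in I_j}t_iu_i$ and $b=\max_{k\in I_j}|\langle w_j,r_k\rangle|/R_k$. By lemma 3.2 (a),
$$\langle w_j,r_k\rangle=t_kR_k+\sum_{i\in I_j,\ i>k}t_i\langle u_i,r_k\rangle\qquad(k\in I_j).$$
Hence $|t_k|\le b+\sum_{i>k}|t_i|$. Downward induction over the at most $N$ indices gives $\sum_k|t_k|\le(2^N-1)b$. With $c=2^{N+1}\kappa K^N$ we obtain
$$\|w_j\|\le c\,\max_{k\in I_j}\frac{D_k-D_{j+1}}{R_k}. \tag{3.8}$$

We now use a multiplicative estimate of the kind that DEVORE, TEMLYAKOV [2] used for the pure greedy algorithm. Fix $\lambda$ and $n$, and put
$$G_k=D_k-\Phi(\lambda),\qquad M_j=\max_{k\le j}\|\lambda-\lambda_k\| .$$
If $G_n\le0$, then (3.3) is trivial. So let $G_0\ge\dots\ge G_n>0$. By lemma 3.2 (d), $G_k\le M_jR_k$ for $k\le j\le n$. For $j<n$ and $j'=\max\{0,j-N+1\}$, inequality (3.8) yields
$$\|w_j\|\le cM_j\max_{k\in I_j}\Big(1-\frac{G_{j+1}}{G_k}\Big)\le cM_j\log\frac{G_{j'}}{G_{j+1}} .$$
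Consequently
$$M_{j+1}\le M_j+\|w_j\|\le M_j\,(G_{j'}/G_{j+1})^{c}.$$
Multiply these inequalities for $j<n$. Each quotient $G_i/G_{i+1}\ge1$ occurs in at most $N$ of the quotients $G_{j'}/G_{j+1}$. Since $M_0=\|\lambda\|$ and $\beta=Nc$, we get $M_n\le\|\lambda\|(G_0/G_n)^\beta$. Combining this with $G_n\le M_nR_n$ and $G_0\le D_0$ proves (3.3).

Finally, $R_n\to0$ and (3.3) give $D_\infty\le\Phi(\lambda)$ for every $\lambda$. Hence $D_\infty=0$. ∎

**Remark 3.4.** Theorem 3.1 covers cases in which the step sizes of [12] are unbounded. Take $X=\ell_2$, $p=2$, $Y=c_0$, $y=0$ and $A=\operatorname{diag}(\sigma_i)$ with $0<\sigma_i\to0$. Let $x_0$ have infinite support, and choose signed coordinate functionals $u_n$. Every step annihilates a new coordinate $i$, and the coefficient of $A^*J_2(r_n)$ in that step is $\sigma_i^{-2}$.

## 4. Rates of Convergence

Rates are obtained under the source condition
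$$Jx_0-Jx^\dagger=A^*\lambda^\dagger\qquad\text{for some }\lambda^\dagger\in Y^*, \tag{4.1}$$
which means that $\Phi(\lambda^\dagger)=0$. If the method stops, we continue the sequence by $x^\dagger$.

We begin with two consequences of (3.3). As in [11], we assume for them that $X^*$ is $q$-smooth. By XU, ROACH [13] there is then $C>0$ with
$$f^*(\xi-\eta)\le f^*(\xi)-\langle\eta,J^*\xi\rangle+\tfrac Cq\|\eta\|^q\qquad(\xi,\eta\in X^*).$$

**Proposition 4.1.** *Let $X$ have (Γ), let $X^*$ be $q$-smooth, and let $Y$ be arbitrary.*

(a) *Under* (W) *and (4.1) we have $D_n=O(n^{-1/\alpha})$ with $\alpha=p(1+\beta)-1$.*

(b) *Without (4.1), the iterates still converge strongly to $x^\dagger$ if $I_n\subset\{n-N_n+1,\dots,n\}$ for a nondecreasing sequence $N_n=o(\log\log n)$.*

*Proof.* We may assume that the method does not stop. For $t>0$,
$$D_{n+1}-D_n=h_n(w_n)-h_n(0)\le h_n(tu_n)-h_n(0)\le-tR_n+\tfrac Cq\|A\|^qt^q.$$
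Minimizing over $t$ gives the descent estimate of [11]:
$$D_{n+1}\le D_n-\frac{R_n^p}{pC^{p-1}\|A\|^p}. \tag{4.2}$$

(a) Inequality (3.3) with $\lambda=\lambda^\dagger$ turns (4.2) into $D_{n+1}\le D_n-c'D_n^{1+\alpha}$ with some $c'>0$. By the convexity of $t\mapsto t^{-\alpha}$, this implies $D_{n+1}^{-\alpha}\ge D_n^{-\alpha}+\alpha c'$. The claim follows.

(b) For indices up to $n$, (3.3) holds with $\beta_n=N_n2^{N_n+1}\kappa K^{N_n}=o(\log n)$. By (4.2) there is $k=k(n)\le n$ with $R_k=O(n^{-1/p})$. Thus $R_k^{1/(1+\beta_n)}\to0$. Applying (3.3) at this index and using $D_n\le D_k$ gives $D_\infty\le\Phi(\lambda)$ for every $\lambda$. ∎

The exponent in (a) is small and deteriorates with $N$, so it does not show the benefit of memory. In Hilbert spaces we can determine this benefit up to a constant factor.

**Proposition 4.2.** *Let $X$ and $Y$ be Hilbert spaces, $p=2$ and $n,N\ge1$.*

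(a) *Assume (4.1), and assume that every direction is kept for at least $N$ steps, that is, $m_k\ge k+N$ for all $k$. Then*
$$\|x_n-x^\dagger\|\le\frac{\|A\|\,\|\lambda^\dagger\|}{\sqrt{n\min\{n,N\}}}.$$

(b) *For the search spaces (1.1) there is a finite-dimensional problem, depending on $n$ and $N$, that satisfies (4.1) with $\lambda^\dagger\ne0$ and*
$$\|x_n-x^\dagger\|\ge\frac{\|A\|\,\|\lambda^\dagger\|}{7\sqrt{n\min\{n,N\}}}.$$

*Proof.* (a) Put $E_k=\|x_k-x^\dagger\|^2$. We may assume $E_n>0$. We use lemma 3.3 with $\lambda=\lambda^\dagger$. Since $A^*(\lambda^\dagger-\lambda_m)=x_m-x^\dagger$,
$$R_ka_k(m)=\langle x_k-x^\dagger,x_m-x^\dagger\rangle .$$
So $R_ka_k(k)=E_k$ and $R_k^2a_k(m)^2\le E_kE_m$. The indices $k<n$ with $m_k\ge n$ are those in $I_{n-1}$, and Bessel's inequality gives $\sum_{k\in I_{n-1}}a_k(n)^2\le\|\lambda^\dagger-\lambda_n\|^2$. Thus (3.5) implies
$$\|\lambda^\dagger\|^2\ge\sum_{k<n}\frac{E_k^2}{R_k^2}\,\gamma_k,\qquad \gamma_k=\begin{cases}1,&m_k\ge n,\\ 1-E_{m_k}/E_k,&m_k<n.\end{cases} \tag{4.3}$$

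Put $b_k=E_{k+1}^{-1}-E_k^{-1}$ for $k<n$. By lemma 3.2 (b) and (c),
$$0<R_k^2\le\|A\|^2(E_k-E_{k+1})\le\|A\|^2E_k^2\,b_k .$$
If $m_k<n$, then
$$\gamma_k=E_{m_k}(b_k+\dots+b_{m_k-1})\ge E_n(b_k+\dots+b_{k+N-1}).$$
If $m_k\ge n$, then $\gamma_k=1\ge E_n(b_0+\dots+b_{n-1})$. Put $N'=\min\{n,N\}$ and read the indices of $b$ modulo $n$. In both cases $\gamma_k\ge E_n\sum_{i<N'}b_{k+i}$. Now (4.3) yields
$$\|A\|^2\|\lambda^\dagger\|^2\ge E_n\sum_{i<N'}\ \sum_{k<n}\frac{b_{k+i}}{b_k}\ge E_n\,N'n .$$
The last step is the inequality of arithmetic and geometric means, since for fixed $i$ the $n$ quotients have product one.

(b) For $N\ge n$ the first $n$ steps do not depend on $N$, so we may assume $N\le n$. Let $X=Y=\mathbb R^{N+1}$ with standard basis $v_0,\dots,v_N$, and put
$$\theta=\frac{4n}{4n+1},\qquad H=(\theta^{|i-j|})_{i,j=0}^N .$$
The matrix $H$ is a section of the Toeplitz matrix whose symbol is the Poisson kernel. Its eigenvalues are therefore at least $(1-\theta)/(1+\theta)=1/(8n+1)$.

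Take $A=H^{-1/2}$, $y=0$ and $x_0=H^{1/2}v_0$. Then $x^\dagger=0$ and $\lambda^\dagger=Hv_0$, so
$$\|A\|^2\le9n,\qquad\|\lambda^\dagger\|^2\le N+1\le2N.$$
Read the indices of $v$ and $H$ modulo $N+1$. We claim that
$$r_k=R_kv_k,\qquad R_0=1,\qquad R_{k+1}=H_{k+1,k}R_k .$$
Since $x_k=H^{1/2}r_k$, the next residual is characterized by $r_{k+1}\perp W_k$ and $H(r_k-r_{k+1})\in W_k$. We check these two conditions inductively.

- For $k<N$ we have $W_k=\operatorname{span}\{v_0,\dots,v_k\}$. The coordinates of $H(v_k-\theta v_{k+1})$ with index $i>k$ are $\theta^{i-k}-\theta\cdot\theta^{i-k-1}=0$.
- For $k\ge N$ we have $W_k=v_{k+1}^\perp$, and the coordinate of $H(v_k-H_{k+1,k}v_{k+1})$ along $v_{k+1}$ is zero.

This proves the claim. The factor $H_{k+1,k}$ equals $\theta$, except at every $(N+1)$-st step, where it equals $\theta^N$. Hence $R_n\ge\theta^{2n}$ and $\|x_n\|^2=R_n^2\ge\theta^{4n}\ge1/e$. Since $18e<49$, the assertion follows. ∎

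Orbits whose gradients cycle through an orthonormal system also appear in KURUZOV, DOROFEEV, GASNIKOV [8]. They prove that window methods of length $m$ can need $\Omega((\chi/m)\log(1/\varepsilon))$ steps on smooth strongly convex functions with large condition number $\chi$. Proposition 4.2 concerns linear equations and involves no condition number.

## 5. Two Counterexamples

In this section $X$ is a separable Hilbert space, $p=2$ and $y=0$. A step with search space $U$ is then the orthogonal projection onto $U^\perp$. Both examples move along quarter circles by many small projections, a device familiar from divergent products of projections; see KOPECKÁ, MÜLLER [7].

Let $e_i$ and $f_n$ together form an orthonormal family. For $n=2^i+l$ with $0\le l<2^i$ put
$$\omega_n=\cos\frac{\pi l}{2^{i+1}}\,e_i+\sin\frac{\pi l}{2^{i+1}}\,e_{i+1}.$$
Then $\langle\omega_n,\omega_{n+1}\rangle=1-O(n^{-2})$, and $\omega_n\perp\omega_m$ for $m\ge4n$.

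Given $\pi_n\in\operatorname{span}\{f_m\}$ with $\|\pi_n\|=O(1/n)$, let $v_n=\omega_n+\pi_n$. Starting from a large index $n_0$, define
$$\theta_{n_0}=1,\qquad\theta_{n+1}=\theta_n\frac{\langle v_n,v_{n+1}\rangle}{\|v_{n+1}\|^2},\qquad z_n=\theta_nv_n .$$
The quotients are $1+O(n^{-2})$, so $\frac12\le\theta_n\le2$ if $n_0$ is large enough. Hence
$$z_n-z_{n+1}\perp z_{n+1},\qquad \tfrac12\le\|z_n\|\le\|z_{n_0}\|\le2,\qquad z_n\rightharpoonup0. \tag{5.1}$$
In particular $(z_n)$ does not converge in norm.

The first example shows that the conclusion of [11, Proposition 4.2] cannot be improved to strong convergence for general search spaces of bounded dimension.

**Example 5.1.** Let $X=Y$ be the closed span of the $e_i$ and $f_n$, and put $Ae_i=2^{-i}e_i$ and $Af_n=f_n$. Choose
$$\epsilon_n=\langle A\omega_n,A\omega_{n+1}\rangle^{1/2}\le2/n,\qquad \pi_n=\epsilon_nf_n-\epsilon_{n-1}f_{n-1}.$$
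Then $\langle Av_n,Av_{n+1}\rangle=\epsilon_n^2-\epsilon_n^2=0$. The space
$$U_n^*=\operatorname{span}\{A^*Az_n,\ z_n-z_{n+1}\}$$
contains the Landweber direction. It lies in $\mathcal R(A^*)$ because its elements have finite support. We have $z_{n+1}\perp U_n^*$ and $z_n-z_{n+1}\in U_n^*$. So the method of [11] with these spaces of dimension at most two, started at $z_{n_0}$, generates $(z_n)$.

The second example shows that (W) cannot be replaced by (D) in theorem 3.1 (b), even if $X$ is a Hilbert space.

**Proposition 5.2.** *There are a compact operator $A:\ell_2\to c_0$, a starting point and a sequence of restart times such that method 1 with $y=0$ does not converge strongly.*

*Proof.* Take $\pi_j=f_j/j$. We construct one cycle of $N_j=j^3$ steps leading from $z_j$ to $z_{j+1}$, for each $j\ge n_0$. Let $X$ be the orthogonal sum of the closed span of the $e_i,f_j$ and of spaces $Z_j$ of dimension $N_j-1$. Put $\sigma_j=2^{-j^2}$.

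Fix $j$, write $N=N_j$, and put
$$\varphi=\frac j{\theta_j}f_j,\qquad\psi=\frac{z_j-z_{j+1}}{\|z_j-z_{j+1}\|^2}.$$
Both vectors have inner product $1$ with $z_j$ and $0$ with $z_{j+1}$. It follows that $\|\psi\|\le\|\varphi\|\le2j$. For $0\le l<N$ let
$$c_l=(2/3)^{N-1-l},\qquad b_l=c_l\psi+(1-c_l)\varphi,\qquad M^2=8N\|\varphi\|^2 .$$
Since $\sum_l\|b_l\|^2<M^2$, the matrix $(M^2\delta_{ll'}-\langle b_l,b_{l'}\rangle)_{l,l'\le N-2}$ is positive definite. It is therefore the Gram matrix of some $\zeta_0,\dots,\zeta_{N-2}\in Z_j$.

Put $h_l=b_l+\zeta_l$ for $l\le N-2$, $h_{N-1}=\psi$ and $h_{-1}=0$. Then $h_0,\dots,h_{N-2}$ are orthogonal and have length $M$. For $0\le l<N$ we have $\langle h_l,z_j\rangle=1$ and $\langle h_l,z_{j+1}\rangle=0$, and hence $\langle h_l,\psi\rangle=\|\psi\|^2$. For $0\le l,i<N$ define
$$g_{j,l}=\sigma_j\big(h_l-\tfrac32h_{l-1}\big),\qquad x_{j,i}=z_j-M^{-2}(h_0+\dots+h_{i-1}),$$
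and put $x_{j,N}=z_{j+1}=x_{j+1,0}$. For $0\le i\le N$, the point $x_{j,i}$ is the projection of $z_j$ onto the orthogonal complement of
$$\operatorname{span}\{h_0,\dots,h_{i-1}\}=\operatorname{span}\{g_{j,0},\dots,g_{j,i-1}\}.$$
In particular $\|x_{j,i}\|\le2$. Since $\|g_{j,l}\|\le\frac52\sigma_jM\to0$ as $j\to\infty$, the formula $Ax=(\langle g_{j,l},x\rangle)_{j,l}$ defines a compact operator into $c_0$.

It remains to show that, for $i<N_j$, the modulus of $Ax_{j,i}$ is maximal only at the coordinate $(j,i)$.

Within one cycle and for $l\le N-2$, the number $\langle h_l,x_{j,i}\rangle$ is $0$ if $l<i$ and $1$ if $l\ge i$. Also $\langle h_{N-1},x_{j,i}\rangle=1-i\|\psi\|^2/M^2\in[\frac78,1]$. Hence
$$\langle g_{j,i},x_{j,i}\rangle\ge\tfrac78\sigma_j,\qquad|\langle g_{j,l},x_{j,i}\rangle|\le\tfrac58\sigma_j\quad(l\ne i). \tag{5.2}$$

Now let $x=x_{j',i}$ with $j'\ne j$. Then $x\in\operatorname{span}\{z_{j'},z_{j'+1},f_{j'}\}+Z_{j'}$, so $x\perp Z_j$. We show that $|\langle g_{j,l},x\rangle|\le\sigma_{j'}/2$ for all $l$, provided $n_0$ is large.

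- If $j'<j$, then $|\langle g_{j,l},x\rangle|\le10j\sigma_j\le\sigma_{j-1}/2\le\sigma_{j'}/2$.
- If $j'>j$, then also $x\perp\varphi$, so $\langle h_l,x\rangle=c_l\langle\psi,x\rangle$. As $c_l=\frac32c_{l-1}$, only $l=0$ gives a nonzero value of $\langle g_{j,l},x\rangle$. This value vanishes for $j'\ge4j+4$, because then $x\perp z_j,z_{j+1}$. For $j'<4j+4$ its modulus is at most $4j(2/3)^{j^3-1}\le\sigma_{4j+4}/2\le\sigma_{j'}/2$.

Together with (5.2), this shows that the only norming functional of $Ax_{j,i}$ is the coordinate $(j,i)$. The new search direction at $x_{j,i}$ is thus $g_{j,i}$. Method 1, started at $z_{n_0}$ and restarted after each cycle, therefore generates the points $x_{j,i}$. Its iterates contain $(z_j)$ as a subsequence, and (5.1) completes the proof. ∎

For this operator the method converges strongly with every fixed window by theorem 3.1 (b). With full memory it converges strongly by [11, Proposition 4.1]. The failure occurs for a memory between these two extremes.

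## 6. Conclusions

The truncated method used in the computations of [11] converges strongly whenever $X$ is smooth and uniformly convex and either $Y$ is a Hilbert space or $X$ has (Γ). In particular it does so for every consistent linear equation posed in $L_s$, $1<s<\infty$. The examples show that bounded dimension of the search spaces alone does not suffice, and that restarts of arbitrary length, which are admissible for Hilbert $Y$, can fail for $Y=c_0$.

We make no claim for the case in which $X$ lacks (Γ) and $Y$ is not a Hilbert space. We also leave open the exact admissible growth of the memory between propositions 4.1 (b) and 5.2, sharp rates outside Hilbert spaces, and the treatment of noisy data.
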